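\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\xT}{\mathbb{T}}
\newcommand{\xD}{\mathbb{D}}
\newcommand{\xA}{\mathbb{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Toep}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\title{Precision thresholds for the ideal minimal residual iteration in Tucker and tensor train formats}
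\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how accurately residuals must be computed in the ideal minimal residual iteration of Billaud-Friess, Nouy and Zahm. With exact best low-rank approximations, their analysis requires a relative precision $\delta<1/2$, while their experiments succeed with much larger values. We work in finite-dimensional real tensor spaces with the induced Euclidean norm, and we show that the worst-case threshold depends on the format. For Tucker tensors of any order and any ranks, $\delta<0.541$ is sufficient. For tensor trains of large order $d$, the infimum of the threshold over ranks and mode sizes lies between $1/2+c/\log^2 d$ and $1/2+K/\log d$, with absolute constants $c,K>0$. Thus the value $1/2$ can be improved for each fixed order, but not uniformly in the order. The upper bound comes from an example with modes of size two and ranks $O(\log d\log\log d)$. Its solution has exactly low rank, its approximate residuals are suitably chosen orthogonal projections, and its truncations are unique best approximations, yet the iteration started from zero enters a cycle. For tensor trains with arbitrary $\eta$-quasi-optimal truncations, the same construction shows that the known condition $\delta(1+\eta)<1$ is optimal up to a factor $1+O(1/\log d)$.
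\end{abstract}

\section*{Introduction}

Many numerical methods for a linear equation
\begin{equation}\label{eq:problem}
Au=b,\qquad u\in X=X_1\otimes\dots\otimes X_d,
\end{equation}
alternate between an update, which reduces the error, and a truncation, which brings the iterate back to a subset $\Sc$ of low-rank tensors. Common choices for $\Sc$ are the Tucker, tensor train (TT) and hierarchical Tucker tensors with bounded ranks \cite{Hackbusch,Oseledets}. These subsets are not convex, so a truncation may undo the progress of the update. If $u\in\Sc$ and $w$ is a best approximation of $z$ in $\Sc$, the triangle inequality only gives
\begin{equation}\label{eq:two}
\|w-u\|\le 2\|z-u\|.
\end{equation}

This factor determines the cost of the ideal minimal residual method, which Billaud-Friess, Nouy and Zahm \cite{BNZ} introduced for tensor approximation, building on \cite{CDW}. In that method, the residual is measured in a norm which reproduces the error in $X$. It is computed with a relative precision $\delta$ by solving an auxiliary problem, and the truncation is quasi-optimal with a constant $\eta\ge1$. The iterates are shown in \cite[\S4.3]{BNZ} to be asymptotically quasi-optimal if
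\begin{equation}\label{eq:BNZ}
\delta(1+\eta)<1,
\end{equation}
which means $\delta<1/2$ for exact truncations. The same factor leads to the restriction $\kappa(A)<\sqrt3$ on the condition number for the projected gradient algorithm of \cite[\S3.3]{BNZ}. These proofs make no use of the tensor structure. Moreover, the experiments of \cite[\S7]{BNZ} show a convergence rate close to $\delta$ instead of $2\delta$, and good results even for $\delta=0.9$. Since the auxiliary problem becomes cheaper as $\delta$ grows, it is natural to ask how far \eqref{eq:BNZ} can be relaxed for the classical formats.

Two lines of work bear on this question. The first concerns sparse vectors. There, the optimal constant in \eqref{eq:two} is the golden ratio, by a result of Shen and Li \cite{ShenLi}. Zhao and Luo \cite{ZhaoLuo} used this constant to prove convergence of iterative hard thresholding for restricted isometry constants below $(\sqrt5-1)/2$. The second line concerns tensors, and mostly the loss due to inexact truncation. Truncations based on singular value decompositions satisfy $\eta=O(\sqrt d)$ \cite{DeLathauwer,Grasedyck,Oseledets}, and this is sharp for the higher order SVD \cite{FahrbachGhadiri}. Perturbation bounds are known for the orthogonal iteration \cite{Luo}. The analysis of tensor hard thresholding in \cite{RSS} assumes nearly exact truncations, and adaptive methods \cite{BachmayrDahmen} compensate for the loss by letting the ranks grow between truncations. To our knowledge, it was not known whether the constant in \eqref{eq:two} can be improved for exact best approximations in these formats when $d\ge3$.

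In this paper, we answer this question for finite-dimensional real spaces with the induced norm. We denote by $\delta_*(\Sc)$ the reciprocal of the optimal constant in \eqref{eq:two}. It is the worst-case precision threshold of the iteration with $\eta=1$. For matrices, it equals $(\sqrt5-1)/2$, as for sparse vectors. For every Tucker subset, we prove that
\[
\delta_*(\Sc)\ge(2+\sqrt2)^{-1/2}>0.541 .
\]
Our main result is that no such uniform improvement exists for tensor trains. If $\delta_d$ is the infimum of $\delta_*(\Sc)$ over all TT subsets of order $d$, then for large $d$
\begin{equation}\label{eq:main}
\frac12+\frac1{17\lceil\log_2d\rceil^2}\;\le\;\delta_d\;\le\;\frac12+\frac K{\log d},
\end{equation}
where $K$ is an absolute constant. In other words, a best TT approximation in the Frobenius norm can almost double the distance to a tensor of the same format. It follows that \eqref{eq:BNZ} is asymptotically optimal for every $\eta\ge1$, when any quasi-optimal truncation is allowed.

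The difficulty in the upper bound is that the example must control global minimizers over $\Sc$, for which no formula is available. We start from two rational approximations of a square root whose errors are almost opposite. They give two quasiseparable approximations of a triangular Toeplitz matrix. We then prove that one of them is almost optimal among all quasiseparable matrices of the same rank, Toeplitz or not. The proof averages a winding number over an orthonormal basis adapted to the competitor.

The paper is organized as follows. Section \ref{sec:framework} recalls the algorithm and defines the threshold. Section \ref{sec:tucker} treats matrices and Tucker tensors. Section \ref{sec:tt} proves the lower bound in \eqref{eq:main}. Section \ref{sec:toeplitz} constructs the quasiseparable example. In Section \ref{sec:example}, we transfer it to tensor trains and hierarchical tensors and obtain iterations that do not converge to the solution.

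\section{Framework for the perturbed iteration}\label{sec:framework}

\subsection{Notations}

Let $d\ge2$ and let $X_1,\dots,X_d$ be finite-dimensional real Hilbert spaces. We equip $X=X_1\otimes\dots\otimes X_d$ with the induced inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. For $\alpha\subset\{1,\dots,d\}$, let $\rank_\alpha(x)$ be the rank of the unfolding of $x$ whose rows correspond to the modes in $\alpha$. We consider subsets
\[
\Sc=\{x\in X:\ \rank_\alpha(x)\le r_\alpha\ \text{ for all }\alpha\in T\},\qquad r_\alpha\ge1.
\]
For the Tucker format, $T$ consists of the singletons. For the TT format, it consists of the sets $\{1,\dots,k\}$ with $k<d$. For the hierarchical Tucker format, it consists of the nodes of a binary dimension tree. These subsets are closed and stable under multiplication by scalars. For $\eta\ge1$, we let
\[
\Pi^\eta_\Sc(z)=\{w\in\Sc:\ \|z-w\|\le\eta\dist(z,\Sc)\},\qquad \Pi_\Sc=\Pi_\Sc^1 .
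\]

\subsection{The perturbed gradient-type algorithm}

Let $Y$ be a Hilbert space, let $A:X\to Y'$ be an isomorphism, and let $R_X$ and $R_Y$ be the Riesz maps. The ideal norm on $Y$ is the one for which $R_Y=AR_X^{-1}A^*$. With this norm, the algorithm of \cite{BNZ} is
\begin{equation}\label{eq:algo}
r^k=R_Y^{-1}(Au^k-b),\qquad y^k=\Lambda^\delta(r^k),\qquad u^{k+1}\in\Pi_\Sc^\eta(u^k-R_X^{-1}A^*y^k),
\end{equation}
where the map $\Lambda^\delta$ satisfies $\|\Lambda^\delta(y)-y\|_Y\le\delta\|y\|_Y$.

The map $\Ic=R_X^{-1}A^*$ is an isometry from $Y$ onto $X$, and $\Ic r^k=u^k-u$. Hence $z^k=u^k-\Ic y^k$ satisfies $z^k-u=\Ic(r^k-y^k)$, so that
\begin{equation}\label{eq:run}
\|z^k-u\|\le\delta\|u^k-u\|,\qquad u^{k+1}\in\Pi^\eta_\Sc(z^k).
\end{equation}
We call any sequence satisfying \eqref{eq:run}, with $u^0\in\Sc$, a \emph{$(\delta,\eta)$-run} for the solution $u$. Conversely, consider a run in which $z^k$ depends only on $u^k$. It is produced by \eqref{eq:algo} for any $A$, with $b=Au$. Indeed, we may set $\Lambda^\delta(r^k)=\Ic^{-1}(u^k-z^k)$ and let $\Lambda^\delta$ be the identity elsewhere. All runs constructed below have this property.

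In the implementation of \cite[\S5.2]{BNZ}, $y^k$ is the orthogonal projection of $r^k$ onto a subspace that depends on $r^k$. A vector $y^k$ is such a projection if and only if $\langle y^k,r^k-y^k\rangle_Y=0$, that is,
\begin{equation}\label{eq:galerkin}
\langle z^k-u,\,u^k-z^k\rangle=0 .
\end{equation}
A run which satisfies \eqref{eq:galerkin} for all $k$ will be called a \emph{Galerkin run}.

\subsection{The precision threshold}

We define
\[
C(\Sc)=\sup\Big\{\frac{\|w-u\|}{\|z-u\|}:\ u\in\Sc,\ z\in X\setminus\{u\},\ w\in\Pi_\Sc(z)\Big\},\qquad \delta_*(\Sc)=\frac1{C(\Sc)} .
\]
By \eqref{eq:two}, $\delta_*(\Sc)\ge1/2$. The next proposition, whose first part follows the argument of \cite{BNZ}, justifies calling this number a threshold.

\begin{proposition}\label{prop:threshold}
Let $C=C(\Sc)$. If $\delta<\delta_*(\Sc)$, then every $(\delta,1)$-run, for any solution $u\in X$, satisfies
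\begin{equation}\label{eq:quasi}
\|u^k-u\|\le(C\delta)^k\|u^0-u\|+\frac{1+C}{1-C\delta}\dist(u,\Sc).
\end{equation}
If $\delta>\delta_*(\Sc)$, there exist distinct $u,w\in\Sc$ such that the constant sequence $u^k=w$ is a $(\delta,1)$-run for $u$.
\end{proposition}

\begin{proof}
For $u_*\in\Pi_\Sc(u)$, we have
\[
\|u^{k+1}-u\|\le C\|z^k-u_*\|+\|u_*-u\|\le C\delta\|u^k-u\|+(1+C)\dist(u,\Sc),
\]
and \eqref{eq:quasi} follows by induction. If $C\delta>1$, there exist $u\in\Sc$, $z\in X$ and $w\in\Pi_\Sc(z)$ with $\|z-u\|<\delta\|w-u\|$. We then take $z^k=z$ for all $k$.
\end{proof}

The threshold also governs the unperturbed gradient algorithm of \cite[\S3.3]{BNZ}. There the norm of $Y$ is arbitrary, and
\begin{equation}\label{eq:gradient}
u^{k+1}\in\Pi_\Sc\big(u+B(u^k-u)\big),\qquad B=I-\rho R_X^{-1}A^*R_Y^{-1}A .
\end{equation}
We choose the step $\rho$ which minimizes the operator norm of $B$. This norm is then $(\kappa^2-1)/(\kappa^2+1)$, where $\kappa=\kappa(A)$.

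\begin{corollary}\label{cor:kappa}
Assume $\delta_*=\delta_*(\Sc)<1$ and let $\kappa_*=\sqrt{(1+\delta_*)/(1-\delta_*)}$. If $\kappa(A)<\kappa_*$, then \eqref{eq:gradient} with this step satisfies \eqref{eq:quasi} with $\delta=\|B\|$. There exist problems with $u\in\Sc$ and $\kappa(A)$ arbitrarily close to $\kappa_*$ for which it has a fixed point different from $u$.
\end{corollary}

\begin{proof}
The iterates form a $(\|B\|,1)$-run, which gives the first claim. For the second, choose $u\in\Sc$, $z$ and $w\in\Pi_\Sc(z)$ such that $\gamma=\|z-u\|/\|w-u\|<1$ is close to $\delta_*$. There is a hyperplane reflection $H$ with $\gamma H(w-u)=z-u$. Take $Y=X$, identified with its dual, and $A=(I-\gamma H)^{1/2}$. Then $\kappa(A)^2=(1+\gamma)/(1-\gamma)$, $\rho=1$ and $B=\gamma H$, so $w$ is a fixed point.
\end{proof}

\begin{remark}
Without a restriction on the norm, nothing can be gained even for $2\times2$ matrices of rank one. Take $\|x\|^2=t^2(x_{11}^2+x_{22}^2)+x_{12}^2+x_{21}^2$ and $z=I$. A best approximation $w$ satisfies $\|w-z\|^2\le2$, so $w_{12}w_{21}=w_{11}w_{22}\to1$ as $t\to\infty$. Changing the signs of $w_{12}$ and $w_{21}$ gives $u\in\Sc$ with $\|z-u\|^2\le2$ and $\|w-u\|^2\ge8-o(1)$. In the rest of the paper, the norm is the induced one.
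\end{remark}

\section{Improved conditions for matrices and Tucker tensors}\label{sec:tucker}

\subsection{Matrices}

For $0<\delta<1$ and $x,z,w\in X$, expanding the squares gives
\begin{equation}\label{eq:identity}
\|x-z\|^2-\delta^2\|x-w\|^2=(1-\delta^2)\|x-z'\|^2-\frac{\delta^2}{1-\delta^2}\|z-w\|^2,\qquad z'=w+\frac{z-w}{1-\delta^2}.
\end{equation}
This identity yields a short proof of the matrix version of the bound of \cite{ShenLi,ZhaoLuo}, which we include for comparison.

\begin{proposition}\label{prop:matrix}
Let $d=2$ and let $\Sc$ be the set of matrices of rank at most $r$, with $1\le r<\min_\mu\dim X_\mu$. Then $\delta_*(\Sc)=(\sqrt5-1)/2$.
\end{proposition}

\begin{proof}
Let $\delta=(\sqrt5-1)/2$, so that $1-\delta^2=\delta$. The right-hand side of \eqref{eq:identity} is then $\delta(\|x-z'\|^2-\|z-w\|^2)$. Any $w\in\Pi_\Sc(z)$ is a truncated SVD of $z$, and $z'$ is obtained from $z$ by enlarging the discarded singular values. Hence $\dist(z',\Sc)\ge\|z-w\|$, and \eqref{eq:identity} is nonnegative for all $x\in\Sc$. This gives $C(\Sc)\le1/\delta$. Equality is attained by $z=\diag(I_{r-1},1,1)$, $w=\diag(I_{r-1},0,1)$ and $u=\diag(I_{r-1},1/\delta,0)$, completed with zeros.
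\end{proof}

\subsection{Tucker tensors}

We will compare a best approximation $w$ of $z$ with two competitors. One uses the subspaces of $u$, and the other uses subspaces halfway between those of $u$ and $w$. The comparison reduces to an inequality for three vectors.

\begin{lemma}\label{lem:three}
Let $p,q,m$ be unit vectors with $\langle p,q\rangle=c\in[0,1]$ and $\langle p,m\rangle=\langle q,m\rangle\ge c^{1/4}$. For a vector $z$, let $\alpha=\langle z,p\rangle$, $\beta=\langle z,q\rangle$ and $\gamma=\langle z,m\rangle$. Then for all $s\in\xR$,
\[
\|sp-\beta q\|^2+\sqrt2\,(\beta^2-\alpha^2)+(\beta^2-\gamma^2)\le(2+\sqrt2)\|z-sp\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt2$. The right-hand side minus the left-hand side equals
\[
(2+\lambda)(\|z\|^2-\beta^2)+\lambda\alpha^2+\gamma^2+(1+\lambda)s^2-2s\big((2+\lambda)\alpha-c\beta\big).
\]
Since $2+\lambda=\lambda(1+\lambda)$ and $(1+\lambda)^{-1}=\lambda-1$, its minimum over $s$ is
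\[
Q=(2+\lambda)(\|z\|^2-\alpha^2-\beta^2)+2\lambda c\,\alpha\beta-(\lambda-1)c^2\beta^2+\gamma^2 .
\]
Let $x$ and $y$ be the coordinates of $z$ along the unit vectors in the directions $p+q$ and $q-p$, with $y=0$ if $p=q$. Let $t=(\|z\|^2-x^2-y^2)^{1/2}$. Then
\[
\alpha^2+\beta^2=(1+c)x^2+(1-c)y^2,\qquad 2\alpha\beta=(1+c)x^2-(1-c)y^2,\qquad \beta^2\le x^2+y^2 .
\]
Substitution gives
\begin{equation}\label{eq:Q}
Q\ge(2+\lambda)t^2+\gamma^2-c(2-c)x^2+c(2+c)y^2 .
\end{equation}
The vector $m$ is orthogonal to $q-p$, and its coordinate $\xi$ in the direction $p+q$ satisfies $\xi^2\ge2\sqrt c/(1+c)$. We have $|\xi x|\le|\gamma|+\sqrt{1-\xi^2}\,t$. By the Cauchy--Schwarz inequality,
\[
\gamma^2+t^2\ge\frac{\xi^2}{2-\xi^2}\,x^2\ge\Big(1-\frac{(1-\sqrt c)^2}{1-\sqrt c+c}\Big)x^2\ge\big(1-(1-c)^2\big)x^2=c(2-c)x^2 .
\]
The last inequality holds because $(1+\sqrt c)^2(1-\sqrt c+c)=(1+\sqrt c)(1+c^{3/2})\ge1$. With \eqref{eq:Q}, this proves $Q\ge0$.
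\end{proof}

\begin{theorem}\label{th:tucker}
Every Tucker subset $\Sc$, of any order and any ranks, satisfies $\delta_*(\Sc)\ge(2+\sqrt2)^{-1/2}$.
\end{theorem}

\begin{proof}
We may assume $r_\mu\le\dim X_\mu$. Let $u\in\Sc$ and $w\in\Pi_\Sc(z)$. Choose subspaces $U_\mu,W_\mu\subset X_\mu$ of dimension $r_\mu$ such that $u\in\bigotimes_\mu U_\mu$ and $w\in\bigotimes_\mu W_\mu$. The SVD provides orthonormal bases $(p^\mu_i)_i$ of $U_\mu$ and $(q^\mu_i)_i$ of $W_\mu$ with $\langle p_i^\mu,q_j^\mu\rangle=0$ for $i\ne j$ and $\langle p_i^\mu,q_i^\mu\rangle=c_i^\mu\in[0,1]$. For each $\mu$, the spaces $E_i^\mu=\mathrm{span}\{p_i^\mu,q_i^\mu\}$ are mutually orthogonal. The unit vector $m_i^\mu$ in the direction $p_i^\mu+q_i^\mu$ satisfies
\[
\langle p_i^\mu,m_i^\mu\rangle=\langle q_i^\mu,m_i^\mu\rangle=\sqrt{(1+c_i^\mu)/2}\ge(c_i^\mu)^{1/4}.
\]
This relation is preserved by tensor products. So for each multi-index $i=(i_1,\dots,i_d)$, the tensors $p_i=\bigotimes_\mu p^\mu_{i_\mu}$, $q_i=\bigotimes_\mu q^\mu_{i_\mu}$ and $m_i=\bigotimes_\mu m^\mu_{i_\mu}$ satisfy the assumptions of Lemma \ref{lem:three}. They belong to $E_i=\bigotimes_\mu E^\mu_{i_\mu}$, and the spaces $E_i$ are mutually orthogonal.

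Let $z_i$ be the orthogonal projection of $z$ onto $E_i$, and let $\alpha_i,\beta_i,\gamma_i$ be its inner products with $p_i,q_i,m_i$. Each of the orthonormal families $(p_i)$, $(q_i)$ and $(m_i)$ spans a linear subspace contained in $\Sc$. The optimality of $w$ therefore gives
\[
w=\sum_i\beta_iq_i,\qquad \sum_i\beta_i^2\ge\sum_i\alpha_i^2,\qquad \sum_i\beta_i^2\ge\sum_i\gamma_i^2 .
\]
Write $u=\sum_is_ip_i$. Applying Lemma \ref{lem:three} to $z_i$ and $s_i$ and summing over $i$, we obtain
\[
\|u-w\|^2\le(2+\sqrt2)\sum_i\|z_i-s_ip_i\|^2\le(2+\sqrt2)\|z-u\|^2 .\qedhere
\]
\end{proof}

\paragraph{\it Comments.}
Theorem \ref{th:tucker} includes the set of rank-one tensors. Together with Proposition \ref{prop:matrix}, it shows that the value $\delta=0.5$ tested in \cite{BNZ} is admissible for the subsets used there, provided that the truncations are exact and the precision is attained. In \eqref{eq:gradient} with the optimal step, the condition $\kappa(A)<\sqrt3$ can be replaced by $\kappa(A)<1.83$ for Tucker tensors and by $\kappa(A)<2.05$ for matrices.

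\section{An improved condition for tensor trains}\label{sec:tt}

In this section, $\Sc$ is a TT subset of order $d$ and $\ell=\lceil\log_2d\rceil$. If $C(\Sc)$ were close to $2$, some secant of $\Sc$ would be almost normal to $\Sc$ at both ends. We first limit the extent to which this can happen.

\subsection{Secants and tangent spaces}

For $x\in\Sc$ and $1\le k<d$, let $U_k(x)\subset X_1\otimes\dots\otimes X_k$ and $V_k(x)\subset X_{k+1}\otimes\dots\otimes X_d$ be the column and row spaces of the $k$-th unfolding. Set $U_0(x)=V_d(x)=\xR$. These spaces are nested: $U_k\subset U_{k-1}\otimes X_k$ and $V_k\subset X_{k+1}\otimes V_{k+1}$. Hence the linear spaces
\[
\Lc_k(x)=U_{k-1}(x)\otimes X_k\otimes V_k(x),\qquad 1\le k\le d,
\]
contain $x$ and are contained in $\Sc$. We denote their sum by $\Tc(x)$. It is the usual tangent space when $x$ has maximal ranks \cite{HRS}. In all cases,
\begin{equation}\label{eq:normal}
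x\in\Pi_\Sc(z)\quad\Longrightarrow\quad z-x\perp\Tc(x).
\end{equation}

\begin{lemma}\label{lem:secant}
Let $u,w\in\Sc$ and $e=w-u$. There exists a linear operator $G$ on $X$, with operator norm at most $\ell$, such that $e+Ge\in\Tc(w)$ and $e-G^*e\in\Tc(u)$.
\end{lemma}

\begin{proof}
For $0\le k<d$, let $P_k$ be the orthogonal projection onto $U_k(w)\otimes X_{k+1}\otimes\dots\otimes X_d$, and set $P_d=0$. The operators $D_k=P_{k-1}-P_k$, $1\le k\le d$, are mutually orthogonal projections with sum $I$. Define $E_1,\dots,E_d$ in the same way from $u$.

We claim that $D_kE_le\in\Lc_k(w)$ for $l\le k$. For $k=d$, this holds because $D_d$ has range $\Lc_d(w)$. For $k<d$, we have $E_lu=0$, so $D_kE_le=D_kE_lw$. The operator $D_kE_l$ acts only on the first $k$ modes, so this tensor lies in $X_1\otimes\dots\otimes X_k\otimes V_k(w)$. It also lies in the range of $P_{k-1}$, which proves the claim. By symmetry, $E_lD_ke\in\Lc_l(u)$ for $k\le l$.

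Now set
\[
G=\sum_{k,l}\sgn(k-l)\,D_kE_l .
\]
Then $I+G$ is a linear combination of the $D_kE_l$ with $l\le k$, and $I-G^*$ is a linear combination of the $E_lD_k$ with $k\le l$. This gives the two inclusions.

The norm is bounded by the classical dyadic argument for triangular truncation (see \cite{KP}). Set $D_k=E_k=0$ for $d<k\le2^\ell$. For a dyadic interval $J\subsetneq\{1,\dots,2^\ell\}$, let $J'$ be its sibling, and let $D_J=\sum_{k\in J}D_k$ and $E_J=\sum_{k\in J}E_k$. Each pair $(k,l)$ with $k\ne l$ belongs to exactly one set $J\times J'$. Hence $G=\sum_{j=0}^{\ell-1}G_j$, where $G_j=\sum_{|J|=2^j}\pm D_JE_{J'}$. Finally,
\[
\|G_jx\|^2=\sum_{|J|=2^j}\|D_JE_{J'}x\|^2\le\|x\|^2 .\qedhere
\]
\end{proof}

\subsection{Lower bound for the threshold}

\begin{theorem}\label{th:ttlower}
Every TT subset $\Sc$ of order $d$ satisfies $\delta_*(\Sc)\ge\frac12+\frac1{17\ell^2}$.
\end{theorem}

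\begin{proof}
Let $\delta^2=\frac14+\frac1{16\ell^2}$, so that $\delta\ge\frac12+\frac1{17\ell^2}$. Suppose that $\delta_*(\Sc)<\delta$. Then there exist $u\in\Sc$, $z\in X$ and $w\in\Pi_\Sc(z)$ with $\|z-u\|<\delta\|w-u\|$. By \eqref{eq:identity}, this inequality still holds if $u$ is replaced by an element of $\Pi_\Sc(z')$. We make this replacement and rescale so that $e=w-u$ has norm one.

Write $z=u+se+v$ with $v\perp e$. We have $s^2+\|v\|^2<\delta^2$. Also $s\ge1/2$, because $\|z-w\|\le\|z-u\|$. Since $\delta^2\le5/16$ and $\delta<9/16$, it follows that
\[
\|v\|<\frac1{4\ell},\qquad 1-s\ge\frac7{16},\qquad s-\delta^2\ge\frac3{16}.
\]
By \eqref{eq:normal}, $z-w=v-(1-s)e$ is orthogonal to $\Tc(w)$, and $(1-\delta^2)(z'-u)=v+(s-\delta^2)e$ is orthogonal to $\Tc(u)$. With $G$ from Lemma \ref{lem:secant} and $\gamma=\langle e,Ge\rangle$, we obtain
\[
(1-s)(1+\gamma)=\langle v,Ge\rangle,\qquad (s-\delta^2)(1-\gamma)=\langle v,G^*e\rangle .
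\]
Both right-hand sides are at most $1/4$. Therefore $2=(1+\gamma)+(1-\gamma)\le\frac47+\frac43<2$, a contradiction.
\end{proof}

\section{Quasiseparable approximation of a Toeplitz matrix}\label{sec:toeplitz}

For a strictly upper triangular real $n\times n$ matrix $M$, let $H_k(M)=(M_{ij})_{i\le k<j}$. We denote by $\Qc_{n,r}$ the closed set of such matrices with $\rank H_k(M)\le r$ for all $k$. These quasiseparable matrices are the input-output maps of time-varying linear systems with $r$ states \cite{DewildeVeen}. Matrices are equipped with the Frobenius norm. From now on, all constants implied by $O(\cdot)$ and $\asymp$ are absolute. The aim of this section is the following result.

\begin{proposition}\label{prop:qs}
Let $n$ be large and $h=1/\log n$. There exist $r=O(\log n\log\log n)$, a strictly upper triangular matrix $Z$, and $U,W\in\Qc_{n,r}$ such that
\begin{gather}
\dist(Z,\Qc_{n,r})\ge1-O(h^3),\qquad \|W-Z\|\le1+O(h^3),\label{eq:qs1}\\
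\|Z-U\|^2=1+O(h),\qquad \langle Z-U,\,W-Z\rangle=1+O(h).\label{eq:qs2}
\end{gather}
\end{proposition}

\subsection{The symbol and a conformal map}

Let $\xD$ be the open unit disc and $\xT$ the unit circle, with normalized arc length $\lambda$. If $F\in L^2(\lambda)$ has real Fourier coefficients $\widehat F(l)$, let $\Toep(F)$ be the strictly upper triangular $n\times n$ matrix with entries $\widehat F(i-j)$ for $i<j$. We set
\[
a=1-n^{-1/2},\qquad L=\int_\xT\frac{d\lambda(\zeta)}{|1-a\zeta|}.
\]
Since $|1-ae^{\ii\vartheta}|\asymp1-a+|\vartheta|$ for $|\vartheta|\le\pi$, we have $L\asymp\log n$. Using principal square roots, we define
\[
g(\zeta)=\frac1{\sqrt L\,\sqrt{1-a\zeta}},\qquad \phi(\zeta)=\zeta\,\frac{\sqrt{1-a/\zeta}}{\sqrt{1-a\zeta}} .
\]
The function $g$ is holomorphic and has no zero for $|\zeta|<1/a$, and $d\nu=|g|^2d\lambda$ is a probability measure on $\xT$. The function $\phi$ is holomorphic on $\{|\zeta|<1/a\}\setminus[0,a]$. On $\xT$, it has modulus one and winding number one. By Parseval's identity, for $f$ with real Fourier coefficients,
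\begin{equation}\label{eq:parseval}
\|\Toep(gf)\|^2\le n\int_\xT|f|^2\,d\nu .
\end{equation}
Up to normalization, $Z$ will be $\Toep(g\phi)$. The weight $g$ is chosen so that $\nu$ becomes uniform in the following coordinate.

\begin{lemma}\label{lem:conformal}
There exist $\sigma\asymp1/L$ and a conformal map $\zeta\mapsto\omega$ from $\xD\setminus[0,a]$ onto $\{1<|\omega|<e^\sigma\}$ which commutes with complex conjugation and has the following properties.
\begin{enumerate}
\item[(i)] It extends analytically across $\xT$ and maps $\xT$ onto $\{|\omega|=e^\sigma\}$, preserving the orientation. The image of $\nu$ is the uniform probability measure.
\item[(ii)] As functions of $\omega$, both $\zeta$ and $\phi$ extend holomorphically to a neighborhood of $\xA=\{e^{-\sigma}\le|\omega|\le e^\sigma\}$, with
\[
\zeta(1/\omega)=\zeta(\omega),\qquad \phi(1/\omega)=-\phi(\omega).
\]
The map $\zeta:\xA\to\overline\xD$ is a branched double covering with fibers $\{\omega,1/\omega\}$.
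\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\omega(\zeta)=\exp\Big(\frac1L\int_a^\zeta\frac{dt}{(1-at)\phi(t)}\Big).
\]
For $t=e^{\ii\vartheta}$, we have $(1-at)\phi(t)=t|1-at|$, so $d\log\omega=\ii\,d\vartheta/(L|1-at|)=2\pi\ii\,d\nu$. Thus the period of $\log\omega$ is $2\pi\ii$, the function $\omega$ is single-valued, and (i) holds with
\[
\sigma L=\int_a^1\frac{dt}{\sqrt{t(t-a)(1-at)}} .
\]
On $[a,1]$ we have $\frac12(1-a)\le t(1-at)\le2(1-a)$, so $\sqrt2\le\sigma L\le2\sqrt2$.

On the upper and lower sides of the slit, $\phi$ equals $\ii|\phi|$ and $-\ii|\phi|$ respectively. As $\zeta$ goes around the slit, $\omega$ therefore moves monotonically along the unit circle. It does so exactly once, since the period is $2\pi\ii$. By the argument principle, $\omega$ is conformal onto the annulus.

On $|\omega|=1$, the boundary values of $\zeta$ are real and those of $\phi$ are imaginary. Both functions commute with conjugation. The Schwarz reflection principle then gives (ii).
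\end{proof}

Let $m$ be the smallest integer such that $\varepsilon:=e^{-2m\sigma}\le L^{-3}$, and set $r=m-1$. Then
\[
\varepsilon\asymp h^3,\qquad r=O(\log n\log\log n).
\]

\subsection{Two approximations with almost opposite errors}

For $t\in\{0,\pi\}$, we define on $\xA$
\[
f_t=\omega^{-2m}e^{t\phi},\qquad \psi_t=\phi\,\frac{1+f_t}{1-f_t}.
\]
The form of $\psi_0$ is modeled on Zolotarev's approximations of the square root (see \cite{Akhiezer}). The factor $e^{\pi\phi}$ reverses the sign of the error on most of $\xT$, in the sense of $\nu$, while preserving the bound on the number of poles.

\begin{lemma}\label{lem:approx}
The matrices $\Toep(g\psi_0)$ and $\Toep(g\psi_\pi)$ belong to $\Qc_{n,r}$. Moreover,
\begin{gather*}
\int|\psi_0-\phi|^2d\nu=4\varepsilon^2(1+O(h^3)),\qquad \int|\psi_\pi-\phi|^2d\nu=4\varepsilon^2(1+O(h)),\\
\int|\psi_0+\psi_\pi-2\phi|^2d\nu=O(\varepsilon^2h).
\end{gather*}
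\end{lemma}

\begin{proof}
We have $f_t(1/\omega)=1/f_t(\omega)$, hence $\psi_t(1/\omega)=\psi_t(\omega)$. By Lemma \ref{lem:conformal}, $\psi_t$ is a meromorphic function of $\zeta$ near $\overline\xD$. It commutes with conjugation.

On the outer boundary of $\xA$, we have $|f_t|\le e^\pi\varepsilon<1$, so $1-f_t$ has winding number $0$. On the inner boundary, $|f_t|>1$, so $1-f_t$ has the winding number $-2m$ of $f_t$. Thus $1-f_t$ has $2m$ zeros in $\xA$, counted with multiplicity. The points $\omega=\pm1$ are among them, and $\phi$ vanishes at both. So $\psi_t$ has at most $2m-2$ poles in $\xA$. As a function of $\zeta$, it has at most $m-1=r$ poles in $\xD$ and none on $\xT$, and the same holds for $g\psi_t$. By Kronecker's theorem \cite[Ch.~1]{Peller}, the Hankel matrix of the negative Fourier coefficients of such a function has rank at most $r$. Up to the order of its rows, each $H_k(\Toep(g\psi_t))$ is a submatrix of this Hankel matrix. This proves the first claim.

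On $\xT$, we have $|\phi|=1$, $|\omega^{-2m}|=\varepsilon$ and
\[
\psi_t-\phi=\frac{2\phi f_t}{1-f_t}=2\phi\,\omega^{-2m}\big(e^{t\phi}+O(\varepsilon)\big).
\]
Since $e^{\pi\phi}$ is bounded, the three estimates will follow from $\int|1+e^{\pi\phi}|\,d\nu=O(h)$. The function $x\mapsto(1+e^{\pi x})/(1+x^2)$ is entire, so $|1+e^{\pi\phi}|=O(|1+\phi^2|)$ on $\xT$. Finally,
\[
1+\phi^2=(1-a\zeta)+\frac{(1-a^2)\zeta^2}{1-a\zeta},
\]
and therefore
\[
\int|1+\phi^2|\,d\nu\le\frac1L\int\Big(1+\frac{1-a^2}{|1-a\zeta|^2}\Big)d\lambda=\frac2L .\qedhere
\]
\end{proof}

\subsection{A lower bound for all quasiseparable matrices}

Lower bounds for rational approximation in $L^2$, such as those of \cite{BCQ}, concern Toeplitz competitors. We need a bound for all of $\Qc_{n,r}$, with the exact leading constant. We bound the error from below by a sum of quadratic forms evaluated on an orthonormal basis. We then use only linear consequences of orthonormality, in the spirit of the semidefinite relaxation of \cite{GBB}.

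\begin{lemma}\label{lem:lower}
Every $M\in\Qc_{n,r}$ satisfies $\|\Toep(g\phi)-M\|^2\ge4n\varepsilon^2(1-O(h^3))$.
\end{lemma}

\begin{proof}
Let $F=g\phi$.

\emph{Step 1: an adapted basis.} For $k\ge1$, define
\[
\Kc_k=\Big\{v\in\xR^n:\ v_i=0\text{ for }i>k,\quad \sum_iv_iM_{ij}=0\text{ for }k<j\le n\Big\}.
\]
These spaces increase with $k$. We have $\dim\Kc_k\ge k-r$ for $k<n$, and $\Kc_k=\xR^n$ for $k\ge n$. So there is an orthonormal basis $v^1,\dots,v^n$ of $\xR^n$ with $v^k\in\Kc_{k+r}$. The functions
\[
p_k(\zeta)=\sum_{i=1}^nv_i^k\,\zeta^{k+r-i}
\]
are polynomials.

Extend $M$ by zero columns to all $j\ge1$. Extend $\Toep(F)$ to an $n\times\infty$ matrix $\widetilde Z$ with entries $\widehat F(i-j)$ for $i<j$. On $\xT$, we have
\[
\Big|\frac{F'}F\Big|=\Big|\frac1{2\zeta}+\frac1{2(\zeta-a)}+\frac a{1-a\zeta}\Big|\le\frac2{1-a}=2\sqrt n .
\]
The added entries of $\widetilde Z$ therefore have squared norm at most
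\[
\sum_{l\ge1}l\,|\widehat F(-l)|^2\le\|F\|_{L^2(\lambda)}\|F'\|_{L^2(\lambda)}\le2\sqrt n .
\]
For $j>k+r$, the definition of $\Kc_{k+r}$ gives
\[
\sum_iv_i^k(\widetilde Z-M)_{ij}=\sum_iv_i^k\,\widehat F(i-j)=\widehat{Fp_k}(k+r-j).
\]
These are all the negative Fourier coefficients of $Fp_k$. The sum of their squares is the squared distance from $Fp_k$ to the Hardy space $H^2$. The products $gq$, with $q$ a polynomial, are dense in $H^2$. Since the $v^k$ are orthonormal, we obtain
\begin{equation}\label{eq:step1}
\|\Toep(F)-M\|^2+2\sqrt n\ \ge\ \sum_{k=1}^n\ \inf_q\int|\phi p_k-q|^2d\nu .
\end{equation}

\emph{Step 2: two identities.} For $\zeta\in\xT$, Parseval's identity for the vector $(\zeta^{-i})_{i=1}^n$ gives
\begin{equation}\label{eq:mass}
\sum_{k=1}^n|p_k(\zeta)|^2=n .
\end{equation}
For a smooth function $f$ on $\xT$, let $\Nc(f)=\frac1{2\pi\ii}\oint_\xT\bar f\,df$. This integral does not depend on the oriented parametrization of $\xT$, and it equals $\sum_ll\,|\widehat f(l)|^2$. The matrix $(v_i^k)$ is orthogonal, so
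\[
\sum_k\Nc(p_k)=\sum_{k,i}(k+r-i)(v_i^k)^2=\sum_k(k+r)-\sum_ii=nr .
\]
Since $|\phi|=1$, we have $\Nc(\phi p_k)=\Nc(p_k)+\frac1{2\pi\ii}\oint|p_k|^2\,d\phi/\phi$. By \eqref{eq:mass}, and because $\phi$ has winding number one,
\begin{equation}\label{eq:winding}
\sum_{k=1}^n\Nc(\phi p_k)=nr+n=nm .
\end{equation}

\emph{Step 3: diagonalization.} By Lemma \ref{lem:conformal}, $\phi p_k$ is holomorphic on $\xA$ and changes sign under $\omega\mapsto1/\omega$, whereas a polynomial $q(\zeta)$ is invariant. Their Laurent series thus have the form
\[
\phi p_k=\sum_{j\ge1}c_{kj}(\omega^j-\omega^{-j}),\qquad q=q_0+\sum_{j\ge1}q_j(\omega^j+\omega^{-j}).
\]
In $L^2(\nu)$, the powers $\omega^j$, $j\in\mathbb Z$, are orthogonal with norms $e^{j\sigma}$. Let $x_j=2j\sigma$. Both functions $\omega^j\pm\omega^{-j}$ have squared norm $2\cosh x_j$, and their inner product is $2\sinh x_j$. The squared distance from one of them to the span of the other is therefore $2/\cosh x_j$. Computing $\Nc$ in the coordinate $\omega$, we also find $\Nc(\phi p_k)=\sum_j2j\,|c_{kj}|^2\sinh x_j$.

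Set $\mu_j=\frac2n\cosh x_j\sum_k|c_{kj}|^2$. Then \eqref{eq:mass} and \eqref{eq:winding} give
\begin{equation}\label{eq:moments}
\sum_{j\ge1}\mu_j=1,\qquad \sum_{j\ge1}\mu_j\,x_j\tanh x_j=2m\sigma=\log(1/\varepsilon)=:y_* ,
\end{equation}
and the right-hand side of \eqref{eq:step1} is at least $n\sum_j\mu_j\sech^2x_j$.

\emph{Step 4: convexity.} The map $x\mapsto y=x\tanh x$ is an increasing bijection of $(0,\infty)$, and
\[
\frac{d(\sech^2x)}{dy}=-\frac2{\cosh^2x+x\coth x}
\]
is increasing. So $\sech^2x$ is a convex function of $y$. By \eqref{eq:moments} and Jensen's inequality,
\[
\sum_j\mu_j\sech^2x_j\ge\sech^2x_*,\qquad\text{where } x_*\tanh x_*=y_* .
\]
We have $y_*\le x_*=y_*\coth x_*\le y_*\coth y_*=y_*+O(\varepsilon)$. Hence $\sech^2x_*=4\varepsilon^2(1+O(\varepsilon))$. Since $\varepsilon\asymp h^3$ and $2\sqrt n=O(n\varepsilon^2h^3)$, the lemma follows from \eqref{eq:step1}.
\end{proof}

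\begin{proof}[Proof of Proposition \ref{prop:qs}]
Let $Z$, $W$ and $U$ be the matrices $\Toep(g\phi)$, $\Toep(g\psi_0)$ and $\Toep(g\psi_\pi)$, each divided by $2\varepsilon\sqrt n$. Lemmas \ref{lem:approx} and \ref{lem:lower}, together with \eqref{eq:parseval}, give \eqref{eq:qs1} and
\[
\|Z-U\|^2\le1+O(h),\qquad \|(W-Z)-(Z-U)\|^2=O(h).
\]
Since $U,W\in\Qc_{n,r}$, both $\|Z-U\|$ and $\|W-Z\|$ are at least $1-O(h^3)$. Then \eqref{eq:qs2} follows by polarization.
\end{proof}

\section{Optimality of the precision condition in high dimension}\label{sec:example}

\subsection{From quasiseparable matrices to tensor trains}

Let $N=d-2$ and $X=(\xR^2)^{\otimes d}$, with the modes numbered $0,\dots,N+1$. We index the canonical basis $(\mathbf e_I)$ of $X$ by the subsets $I\subset\{0,\dots,N+1\}$, where $I$ lists the modes that carry the second basis vector of $\xR^2$. For $\tau>0$ and a strictly upper triangular $N\times N$ matrix $M$, we define
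\[
J_\tau(M)=\tau\big(\mathbf e_{\{0\}}+\mathbf e_{\{N+1\}}\big)+\sum_{1\le i<j\le N}M_{ij}\,\mathbf e_{\{i,j\}} .
\]
The map $J_\tau$ is an affine isometry. Its first term forces every nearby tensor to spend two units of rank at each interior cut.

\begin{lemma}\label{lem:embed}
Let $\Sc\subset X$ be the TT subset with all ranks bounded by $r+2$. Then $J_\tau(\Qc_{N,r})\subset\Sc$, and for every $M$,
\[
\lim_{\tau\to\infty}\dist(J_\tau(M),\Sc)=\dist(M,\Qc_{N,r}).
\]
\end{lemma}

\begin{proof}
Consider the unfolding which separates the modes $0,\dots,k$ from the others. Its rows and columns are indexed by subsets of these two groups. For $J_\tau(M)$, deleting the row $\emptyset$ and the column $\emptyset$ leaves only $H_k(M)$ and zeros. This proves the inclusion, and hence $\dist(J_\tau(M),\Sc)\le\dist(M,\Qc_{N,r})$.

Let $x_\tau\in\Pi_\Sc(J_\tau(M))$, and let $M_\tau$ be the matrix of its coefficients on the $\mathbf e_{\{i,j\}}$, $1\le i<j\le N$. The tensor $x_\tau-J_\tau(0)$ remains bounded as $\tau\to\infty$. For $1\le k<N$, select in the unfolding of $x_\tau$ the rows $\{0\},\emptyset,\{1\},\dots,\{k\}$ and the columns $\emptyset,\{N+1\},\{k+1\},\dots,\{N\}$. This gives a matrix
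\[
\begin{pmatrix}\tau I_2+B_1&B_2\\ B_3&H_k(M_\tau)\end{pmatrix}
\]
of rank at most $r+2$, where $B_1,B_2,B_3$ are bounded. For large $\tau$, its Schur complement $H_k(M_\tau)-B_3(\tau I_2+B_1)^{-1}B_2$ has rank at most $r$, and the second term tends to zero. So every limit point of the bounded family $M_\tau$ belongs to $\Qc_{N,r}$. We conclude with $\|x_\tau-J_\tau(M)\|\ge\|M_\tau-M\|$.
\end{proof}

\subsection{Iterations that do not converge to the solution}

\begin{theorem}\label{th:main}
There exist absolute constants $K$ and $d_0$ with the following property. For every $d\ge d_0$, there is an integer $\bar r$, with $2\le\bar r\le K\log d\log\log d$, such that the subset $\Sc\subset(\xR^2)^{\otimes d}$ of tensors with TT ranks at most $\bar r$ satisfies:
\begin{enumerate}
\item[(i)] $\delta_*(\Sc)\le\frac12+K/\log d$.
\item[(ii)] If $2\delta\ge1+K/\log d$, there exist a solution in $\Sc$ and a Galerkin $(\delta,1)$-run with $u^0=0$ which eventually alternates between two tensors, both different from the solution. Each set $\Pi_\Sc(z^k)$ is a singleton.
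\item[(iii)] If $\eta\ge1$ and $\delta(1+\eta)\ge1+K/\log d$, there exist a solution in $\Sc$ and a $(\delta,\eta)$-run with $u^0=0$ which does not converge to it.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=\lfloor N/3\rfloor$. Take $h$, $r$, $Z$, $U$ and $W$ from Proposition \ref{prop:qs}, and set $\bar r=r+2$. Note that $h\asymp1/\log d$. For a parameter $\theta\in[0,1]$, we write
\[
[M_0,M_1,M_2]=J_\tau\Big(\diag\big(\sqrt\theta\,M_0,\sqrt{1-\theta}\,M_1,\sqrt{1-\theta}\,M_2,0_{N-3n}\big)\Big).
\]
We always take $\tau$ large enough, depending on $d$ and $\theta$. The implied constants below do not depend on $\theta$ or $\tau$. Define
\[
u=[U,U,U],\quad \bar z_1=[Z,Z,U],\quad \bar w_1=[W,W,U],\quad \bar z_2=[Z,U,Z],\quad \bar w_2=[W,U,W].
\]
Each cut passes through at most one diagonal block, so $u,\bar w_1,\bar w_2\in\Sc$ by Lemma \ref{lem:embed}. The diagonal blocks of a matrix in $\Qc_{N,r}$ belong to $\Qc_{n,r}$. So Lemma \ref{lem:embed} and \eqref{eq:qs1} give, for $i=1,2$,
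\begin{equation}\label{eq:near}
\dist(\bar z_i,\Sc)\ge1-O(h^3),\qquad \|\bar w_i-\bar z_i\|\le1+O(h^3).
\end{equation}

\emph{Step 1: exact best approximations.} We use the identity
\begin{equation}\label{eq:convex}
\|x-(1-s)z-sw\|^2=(1-s)\|x-z\|^2+s\|x-w\|^2-s(1-s)\|z-w\|^2 .
\end{equation}
Let $z_i=(1-h)\bar z_i+h\bar w_i$ and choose $w_i\in\Pi_\Sc(z_i)$. From $\|w_i-z_i\|\le\|\bar w_i-z_i\|$, \eqref{eq:convex} and \eqref{eq:near}, we get
\[
h\|w_i-\bar w_i\|^2\le(1-h)\big(\|\bar w_i-\bar z_i\|^2-\|w_i-\bar z_i\|^2\big)\le O(h^3).
\]
Thus $\|w_i-\bar w_i\|=O(h)$. For $s\in[0,1]$, let
\[
z_i(s)=(1-s)z_i+sw_i,\qquad v_i(s)=z_i(s)-u .
\]
By \eqref{eq:convex} again, $\Pi_\Sc(z_i(s))=\{w_i\}$ for $s>0$.

Up to an error of norm $O(h)$, the tensor $v_i(s)$ consists of two weighted copies of $(Z-U)+s(W-Z)$, placed in the blocks $0$ and $i$. By \eqref{eq:qs1} and \eqref{eq:qs2}, we have uniformly in $s,s'\in[0,1]$
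\begin{equation}\label{eq:gram}
\|v_i(s)\|^2=(1+s)^2+O(h),\qquad \langle v_1(s),v_2(s')\rangle=\theta(1+s)(1+s')+O(h).
\end{equation}
In particular, $C(\Sc)\ge\|v_1(1)\|/\|v_1(0)\|\ge2-O(h)$, which proves (i).

\emph{Step 2: the first iterate.} Let $w_0$ be the orthogonal projection of $u$ onto the line $\xR w_1\subset\Sc$. We take $u^0=0$ and $z^0=u^1=w_0$. Then \eqref{eq:galerkin} holds, and for large $\tau$ we have $\|z^0-u\|\le\|w_1-u\|\le\frac12\|u\|$. Moreover,
\[
\|w_0-w_1\|=\frac{|\langle u-w_1,w_1\rangle|}{\|w_1\|}\le\|\bar w_1-w_1\|+\frac{|\langle u-\bar w_1,w_1\rangle|}{\|w_1\|}.
\]
The tensor $u-\bar w_1$ does not depend on $\tau$ and is orthogonal to $J_\tau(0)$, while $w_1-J_\tau(0)$ remains bounded. So the last term tends to zero as $\tau\to\infty$, and we may assume $\|w_0-w_1\|=O(h)$.

\emph{Step 3: the cycle.} We construct a step from $w_j$ to $w_i$ for each $(j,i)\in\{(0,2),(2,1),(1,2)\}$. Let $e=w_j-u$. By \eqref{eq:gram} and Step 2, $\|e\|=2+O(h)$, and the continuous function $\chi(s)=\langle v_i(s),e-v_i(s)\rangle$ satisfies
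\[
\big|\chi(s)-(1+s)(2\theta-1-s)\big|<c_0h\qquad(0\le s\le1)
\]
for an absolute constant $c_0$. We now fix $\theta=(1+c_0h)/2$. Then $\chi(0)>0>\chi(2c_0h)$, so $\chi(s)=0$ for some $s\in(0,2c_0h)$.

When $u^k=w_j$, we take $z^k=z_i(s)$ with this $s$. The equation $\chi(s)=0$ is the Galerkin condition \eqref{eq:galerkin}, and $\Pi_\Sc(z^k)=\{w_i\}$. Finally,
\[
\|z^k-u\|=1+O(h)\le\big(\tfrac12+O(h)\big)\|u^k-u\| .
\]
The sequence $0,w_0,w_2,w_1,w_2,w_1,\dots$ is therefore a Galerkin $(\delta,1)$-run for $u$ as soon as $\delta\ge\frac12+c_1h$, with $c_1$ absolute. By \eqref{eq:gram}, the pairwise distances between $u$, $w_1$ and $w_2$ are $2+O(h)$. This proves (ii).

\emph{Step 4: quasi-optimal truncations.} Suppose first that $\|u-z_1\|>\eta\|w_1-z_1\|$. Both norms are $1+O(h)$, so $\eta\le1+O(h)$. For $K$ large enough, the assumption of (iii) then implies $\delta\ge\frac12+c_1h$, and the run of Step 3 can be used.

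Otherwise, by continuity, there is a point $z=z_1(s)$ with $\|u-z\|=\eta\|w_1-z\|$. Since $w_1\in\Pi_\Sc(z)$, we have $u\in\Pi^\eta_\Sc(z)$. Moreover,
\[
(1+\eta)\|z-w_1\|=\|u-z\|+\|z-w_1\|\le\|u-z_1\|+\|z_1-w_1\|\le(1+O(h))\|u-w_1\| .
\]
For $K$ and $\tau$ large enough, this gives $\|z-w_1\|\le\delta\|u-w_1\|\le\delta\|w_1\|$. So the sequence $0,u,u,\dots$, with $z^k=z$ for all $k$, is a $(\delta,\eta)$-run for the solution $w_1$. This proves (iii).
\end{proof}

\paragraph{\it Comments.}
Theorems \ref{th:ttlower} and \ref{th:main} together prove \eqref{eq:main}. By Corollary \ref{cor:kappa}, the condition $\kappa(A)<\sqrt3$ for the gradient algorithm with the optimal step is also sharp for tensor trains, up to $O(1/\log d)$.

In these examples, the best approximation error is zero. No estimate of the form \eqref{eq:quasi} can therefore hold, whatever the constant in front of $\dist(u,\Sc)$. The remaining error is nevertheless small relative to $\|u\|$, since $\tau$ is large. The Galerkin subspaces in (ii) and the truncations in (iii) are part of the construction. We do not claim that the particular greedy residual solver of \cite{BNZ}, or a particular SVD-based truncation, would select them.

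\subsection{Hierarchical Tucker tensors}

A binary dimension tree with $d$ leaves has depth at least $\log_2d$. The next result therefore excludes an improvement of \eqref{eq:BNZ} that is uniform in the order and the ranks, for any family of binary trees with $d\to\infty$.

\begin{corollary}
Let $T$ be a binary dimension tree of depth $p\ge d_0$, and assume $\dim X_\mu\ge2$ for all $\mu$. Then the conclusions of Theorem \ref{th:main}, with $d$ replaced by $p+1$ in all bounds, hold for the hierarchical Tucker subset with all ranks bounded by $\bar r$.
\end{corollary}

\begin{proof}
Let $\alpha_0\supset\alpha_1\supset\dots\supset\alpha_p$ be a path from the root to a leaf. Select one mode in each of the $p+1$ sets $\alpha_p,\alpha_{p-1}\setminus\alpha_p,\dots,\alpha_0\setminus\alpha_1$. Choose subspaces $\widetilde X_\mu\subset X_\mu$ of dimension two for the selected modes and of dimension one for the others, and let $\widetilde X=\bigotimes_\mu\widetilde X_\mu$.

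A node outside the path contains at most one selected mode, so the corresponding rank is at most $2\le\bar r$ on $\widetilde X$. Hence $\Sc\cap\widetilde X$ is the TT subset of order $p+1$ of Theorem \ref{th:main}. The orthogonal projection onto $\widetilde X$ is a tensor product of projections, so it maps $\Sc$ into $\Sc\cap\widetilde X$. Every $z\in\widetilde X$ thus has the same best approximations in $\Sc$ as in $\Sc\cap\widetilde X$, and the examples carry over.
\end{proof}

\section{Conclusion}

We have shown that, for the induced norm, the precision required by the ideal minimal residual iteration with exact truncations depends on the low-rank format. The value $1/2$ can be increased by a fixed amount for matrices and for Tucker tensors of any order. For tensor trains, it can be increased for each order $d$, but the worst-case gain tends to zero, even with Galerkin residuals and modes of size two.

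Some questions remain open. Our bounds place this gain between $c/\log^2d$ and $K/\log d$ and do not determine its exact order. We do not know the optimal constant for Tucker tensors. Finally, the ranks in our example grow slowly with $d$, and we do not know whether a gain independent of $d$ is possible for tensor trains of fixed rank.

\end{document}
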